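\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\iid}{\mathrm{iid}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sharp Change of Measure Inequalities for Lipschitz Functions\\ with Applications to Optimal Monte Carlo Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short a dimension-free Monte Carlo interval for $\E_Q[\phi]$ can be, when $\phi$ is Lipschitz and $Q$ is known only to lie within a given divergence of a strongly log-concave distribution $P$. Ohnishi and Honorio stated such intervals, with half-width equal to a bias term plus $O(1/n)$. We treat the KL, $\chi^2$, $\alpha$ and pseudo $\alpha$-divergences. Let $\kappa$ be the optimal bias term and $z$ the two-sided normal quantile. We show that with $n$ independent samples the optimal half-width is $\kappa+(1+o(1))z/\sqrt n$, whereas over all adaptive randomized methods with $n$ evaluations it is $\kappa+(1+o(1))z^2/(2\kappa n)$. The upper bound rests on a stability inequality with the optimal constant. Finally, for $Q=P$, we prove that the minimax mean squared error is exactly $1-\sqrt{1-1/n}$ for every $n$.
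\end{abstract}

\section{Introduction}

A change of measure inequality controls an expectation under a distribution $Q$ through a reference distribution $P$ and a divergence between the two. Such inequalities underlie PAC-Bayesian bounds \cite{AG,PG} and uncertainty quantification \cite{KRW}. Ohnishi and Honorio \cite[Section 4]{OH} proposed to use them for Monte Carlo estimation. In their setting $P$ is $\gamma$-strongly log-concave on $\R^d$, the integrand $\phi$ is $L$-Lipschitz, and $Q$ cannot be sampled. For independent $X_1,\dots,X_n\sim P$, they state intervals of the form
\begin{equation}\label{eq:OH}
\Big|\E_Q[\phi]-\frac1n\sum_{i=1}^n\phi(X_i)\Big|\le\mathcal K+\frac{4L^2\log(2/\delta)}{n\gamma},
\end{equation}
where the bias term $\mathcal K$ involves the pseudo $\alpha$, $\chi^2$ or KL-divergence, and neither term depends on $d$.

As stated, \eqref{eq:OH} is not correct. For $Q=P=N(0,1)$ and $\phi(x)=x$, the right side is $O(1/n)$ and the left side has order $n^{-1/2}$. A square root is lost when a tail bound is inverted in the proofs, and restoring it gives the usual remainder of order $n^{-1/2}$ (see e.g., \cite{Tang}). This counterexample concerns one estimator and zero divergence. It leaves open whether some method can combine the smallest possible bias term with a remainder of order $1/n$ when the divergence is positive, and what the best remainder is. We answer both questions, with exact constants.

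Lower bounds for randomized integration go back to Bakhvalov \cite{Bak}, whose device of choosing the integrand at random we also use; see \cite{Novak} for a survey. Optimal confidence intervals for smooth functions in fixed dimension are known up to constants \cite{KR}. Math\'e \cite{Mathe} found the exact minimax root mean squared error $1/(1+\sqrt n)$ on the unit ball of $L^2$. Random quadratic forms, which appear in our construction, are the subject of lower bounds for trace estimation \cite{WWZ}. In all these works the target distribution is given. Estimation under a divergence constraint is studied in \cite{BS}, but with access to an unnormalized density ratio. We are not aware of earlier minimax results for the problem of \cite{OH}, or of an exact constant for Lipschitz integrands when $Q=P$.

Our upper bounds use negatively correlated points. These are classical, under the names of antithetic sampling \cite{HM,CM} and moment matching \cite{BBG}; what is new is their optimality. To prove it, we show that an integrand with nearly maximal bias is nearly linear. Related stability theorems are known for Gaussian isoperimetry and enlargements of sets \cite{MN,BJ} and for Talagrand's inequality \cite{Mik}. The closest is that of Courtade and Fathi \cite{CF}, who show that a Lipschitz function with a nearly maximal exponential moment forces $P$ to be close to a measure with a Gaussian factor. We need a bound on the function itself, for general convex moments and with the optimal constant.

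With the normalization $L=\gamma=1$ and $z=\Phi^{-1}(1-\delta/2)$, we establish the following.
\begin{itemize}
\item With independent samples, every estimator needs half-width at least $\kappa+z/\sqrt n$, where $\kappa$ is the optimal bias term. The empirical mean attains this asymptotically.
\item Every adaptive randomized method with $n\ge z^2/\kappa^2$ evaluations needs half-width at least $\sqrt{\kappa^2+z^2/n}$. Centered points attain this up to $o(1/n)$. They also give a non-asymptotic interval of half-width $\kappa+O(\log(2/\delta)/n)$, which has the form \eqref{eq:OH}.
\item If the bias of a Lipschitz function on Gaussian space is within $\Delta$ of $\kappa$, then its squared distance from the affine functions is at most $(2+o(1))\Delta/\kappa$, in every dimension.
\item For $Q=P$, the dimension-free minimax mean squared error is exactly $1-\sqrt{1-1/n}$. Thus no method improves the worst-case mean squared error of plain Monte Carlo by a factor of two.
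\end{itemize}

\section{Change of Measure Inequalities for Lipschitz Functions}

This section identifies the optimal bias term and then describes the functions that nearly attain it. The proofs are collected in Appendix \ref{app:proofs}.

Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $p$, and $|\cdot|$ is the Euclidean norm. A distribution $P$ is $\gamma$-strongly log-concave if it has a density $e^{-V}$ with $V(x)-\gamma|x|^2/2$ convex. We take $L=\gamma=1$; in general, all errors and half-widths are multiplied by $L/\sqrt\gamma$. For a convex $f:[0,\infty)\to\R$ with $f(1)=0$, let
\[
D_f(Q\|P)=\E_P\Big[f\Big(\frac{dQ}{dP}\Big)\Big],\qquad \mathcal B_r(P)=\{Q\ll P: D_f(Q\|P)\le r\}.
\]

By Caffarelli's theorem \cite{Caf}, $P$ is the image of $N(0,I_d)$ under a $1$-Lipschitz map $T$. Replacing $\phi$ by $\phi\circ T$ and $dQ/dP$ by $(dQ/dP)\circ T$ preserves expectations, divergences and the Lipschitz bound. In all upper bounds we may therefore assume that $P=N(0,I_d)$. For a general $P$, the evaluation points are mapped through $T$.

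\subsection{The Optimal Bias Term from the Variational Representation}

\begin{definition}[Regular divergence ball]\label{def:reg}
For $r>0$, the pair $(f,r)$ is \emph{regular} if there are $\eta>0$, $\beta\in\R$ and a nondecreasing, locally absolutely continuous $q:\R\to[0,\infty)$ such that $t=q(x)$ attains
\[
F(x)=\sup_{t\ge0}\{(x-\beta)t-\eta f(t)\}
\]
for every $x$, and $\E[q(Z)]=1$, $\E[f(q(Z))]=r$, $\E[q(Z)^2]<\infty$. We then put $\kappa=\E[Zq(Z)]$.
\end{definition}

The function $F$ is convex with $F'=q$, and integration by parts gives $\kappa=\E[F''(Z)]>0$. Appendix \ref{app:reg} shows that the KL-divergence, the $\alpha$-divergences and the pseudo $\alpha$-divergences with $\alpha>1$ are regular for every $r>0$. These include all the divergences used for \eqref{eq:OH}. For a $1$-Lipschitz $\phi$ with $\E_P[\phi]=0$, define the \emph{deficit}
\[
\Delta_F(\phi)=\E[F(Z)]-\E_P[F(\phi)].
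\]

\begin{lemma}[Sharp change of measure inequality for Lipschitz functions]\label{lem:bias}
Let $P=N(0,I_d)$, and let $\phi$ be $1$-Lipschitz with $\E_P[\phi]=0$. Then $\Delta_F(\phi)\ge0$ for every convex $F$ with $\E|F(Z)|<\infty$. If $(f,r)$ is regular and $F$ is as in Definition \ref{def:reg}, then
\[
\forall Q\in\mathcal B_r(P):\quad \E_Q[\phi]\le\kappa-\Delta_F(\phi).
\]
The value $\E_Q[\phi]=\kappa$ is attained by $\phi(x)=x_1$ and $dQ/dP=q(x_1)$.
\end{lemma}

This lemma combines two standard tools, convex duality for $f$-divergences (see e.g., \cite{OH,PG}) and Gaussian isoperimetry. For the KL-divergence it gives the familiar value $\kappa=\sqrt{2r}$ \cite{BG}. For the $\chi^2$-divergence we have $\sqrt r\Pr(|Z|\le r^{-1/2})\le\kappa\le\sqrt r$. The upper estimate is the Cauchy--Schwarz inequality, and the lower one comes from the density $1+\max\{-1,\min\{1,\sqrt r\,x\}\}$.

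\subsection{A Stability Inequality with the Optimal Constant}

Let $P=N(0,I_d)$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Let $\phi=\sum_{k\ge1}\phi_k$ be the Hermite expansion of a $1$-Lipschitz function with mean zero. We separate its linear and nonlinear parts:
\begin{equation}\label{eq:split}
\phi(x)=\langle a,x\rangle+\psi(x),\qquad a=\E_P[\nabla\phi],\qquad \psi=\sum_{k\ge2}\phi_k,\qquad s=\|\psi\|.
\end{equation}
Since $\sum_kk\|\phi_k\|^2=\E_P|\nabla\phi|^2\le1$, we have
\begin{equation}\label{eq:budget}
|a|^2+2s^2\le1,\qquad \Var_P[\phi]=|a|^2+s^2\le1-s^2.
\end{equation}
If $\phi$ were normally distributed, its deficit would therefore be at least about $\E[F''(Z)]s^2/2$. The next theorem reaches this conclusion with no assumption on the law of $\phi$.

\begin{theorem}[Stability of the change of measure inequality]\label{thm:stab}
Let $F$ be convex, with $F'$ locally absolutely continuous and $\kappa=\E[F''(Z)]\in(0,\infty)$. Let $\phi$, $\psi$ and $s$ be as in \eqref{eq:split}, and suppose that $\Delta_F(\phi)\le\Delta$. As $\Delta\downarrow0$,
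\[
s^2\le\frac{2+o(1)}{\kappa}\,\Delta,\qquad
\E_P\big[\psi^2\mathbf 1\{|\psi|>\Delta^{1/4}\}\big]=o(\Delta),\qquad
\E_P|\nabla\psi|^2=o(1),
\]
uniformly in $d$ and $\phi$. In particular, $s^2\le C_F\Delta_F(\phi)$ for a constant $C_F$ that depends only on $F$.
\end{theorem}

The constant $2$ cannot be lowered. Write $x=(x_1,x')$ and take $\phi(x)=\sqrt{1-2t^2}\,x_1+\sqrt2\,t(|x'|-\E_P|x'|)$. As $d\to\infty$, we have $s\to t$ and the law of $\phi$ tends to $N(0,1-t^2)$, whose deficit is asymptotic to $\kappa t^2/2$ as $t\to0$.

\section{Application to Intervals for Monte Carlo Estimates}

\begin{table}[t]
\centering
\caption{Optimal dimension-free guarantees with $n$ evaluations, for $L=\gamma=1$ and fixed $r$ and $\delta$.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
\textbf{Quantity}&\textbf{Independent samples}&\textbf{All methods}&\textbf{Reference}\\
\midrule
Half-width, $r>0$&$\kappa+(1+o(1))\,z/\sqrt n$&$\kappa+(1+o(1))\,z^2/(2\kappa n)$&Theorems \ref{thm:lower}, \ref{thm:upper}\\
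Half-width, $Q=P$&$(1+o(1))\,z/\sqrt n$&$(1+o(1))\,z/\sqrt{2n}$&Theorems \ref{thm:lower}, \ref{thm:upper}\\
Mean squared error, $Q=P$&$1/n$&$1-\sqrt{1-1/n}$&Theorem \ref{thm:mse}\\
\bottomrule
\end{tabular}
\end{table}

We now find the shortest possible intervals; Table \ref{tab:main} lists the answers. Fix $\delta\in(0,1)$ and put $z=\Phi^{-1}(1-\delta/2)$. We assume either that $(f,r)$ is regular, or that $r=0$. In the latter case we set $\mathcal B_0(P)=\{P\}$, $q\equiv1$ and $\kappa=0$.

\begin{definition}[Methods and optimal half-widths]\label{def:method}
An \emph{$n$-point method} knows $P$, $f$, $r$ and $\delta$. It draws a random seed, evaluates $\phi$ at $n$ points of $\R^d$, and returns an estimate $\hmu$. Each point, and $\hmu$, is a measurable function of the seed and the values seen so far. The method \emph{has half-width $w$} if, for every $1$-Lipschitz $\phi$,
\[
\Pr\big(\forall Q\in\mathcal B_r(P):\ |\E_Q[\phi]-\hmu|\le w\big)\ge1-\delta.
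\]
Let $w_n$ be the infimum of all $w$ for which such a method exists for every $d$ and every $1$-strongly log-concave $P$ on $\R^d$. Let $w_n^{\iid}$ be the same infimum over methods whose points are independent draws from $P$.
\end{definition}

Even in $w_n^{\iid}$, the estimate may be any function of the points and the values. We ask for coverage of all $Q$ at once because the random events in the arguments of \cite{OH} do not involve $Q$.

\subsection{Lower Bounds}

Our hard integrands are random polynomials of degree two in the direction $x/|x|$, modified so as to be Lipschitz. By convention, the direction of $x=0$ is the first coordinate vector.

\begin{lemma}[Lower bound from a random quadratic integrand]\label{lem:hard}
Fix $n\ge1$, $s\in[0,1/\sqrt2]$ and $v>0$, and let $K(u)=(1-2s^2)u+s^2u^2$. For each $d$, consider an $n$-point method for $P=N(0,I_d)$. Suppose that, on a set of seeds whose probability tends to one as $d\to\infty$, the directions $\theta_1,\dots,\theta_n$ of its points always satisfy
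\begin{equation}\label{eq:gram}
\forall b\in\R^n:\quad\sum_{i,j}b_ib_jK(\langle\theta_i,\theta_j\rangle)\ge v\Big(\sum_ib_i\Big)^2.
\end{equation}
Then $\liminf_{d\to\infty}\sup_\phi\E[(\hmu-\E_P[\phi])^2]\ge v$, where $\phi$ ranges over $1$-Lipschitz functions. Moreover, if all these methods have half-width $w$, then $w\ge\kappa\sqrt{1-s^2}+z\sqrt v$.
\end{lemma}

The parameter $s$ trades bias for sampling error. Optimizing it gives the following bounds.

\begin{theorem}[Lower bounds on the half-width]\label{thm:lower}
For every $n\ge1$,
\[
w_n^{\iid}\ge\kappa+\frac z{\sqrt n},\qquad
w_n\ge\begin{cases}\sqrt{\kappa^2+z^2/n}&\text{if }n\kappa^2\ge z^2,\\[2pt]
(\kappa+z/\sqrt n)/\sqrt2&\text{if }n\kappa^2<z^2.\end{cases}
\]
\end{theorem}

Hence no valid bias term is smaller than $\kappa$. With that bias term and independent samples, no estimator has the remainder in \eqref{eq:OH}, whatever the value of $r$.

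\subsection{Matching Upper Bounds}

For $n\ge2$, let $G_1,\dots,G_n$ be independent with law $N(0,I_d)$, and let $\bar G$ be their average. The \emph{centered method} is
\begin{equation}\label{eq:centered}
X_i=\sqrt{\frac n{n-1}}\,(G_i-\bar G),\qquad \hmu=\frac1n\sum_{i=1}^n\phi(X_i).
\end{equation}
Each $X_i$ has law $N(0,I_d)$, and the points sum to zero. The sampling error thus comes only from the nonlinear part of $\phi$, which by Theorem \ref{thm:stab} is small whenever the bias is close to $\kappa$.

\begin{theorem}[Optimal half-width]\label{thm:upper}
As $n\to\infty$,
\[
w_n=\kappa+\frac{z^2}{2\kappa n}+o\Big(\frac1n\Big)\quad\text{if }r>0,\qquad\qquad
w_n=\frac{z+o(1)}{\sqrt{2n}}\quad\text{if }r=0,
\]
and the centered method attains both expansions. In both cases $w_n^{\iid}=\kappa+(z+o(1))/\sqrt n$, and the empirical mean attains this expansion.
\end{theorem}

The centered method does not depend on $f$, $r$ or $\delta$. It also has the following guarantees at every sample size.

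\begin{proposition}[Non-asymptotic intervals for the centered method]\label{prop:finite}
Let $n\ge2$, let $\phi$ be $1$-Lipschitz, and put $\ell=\log(2/\delta)/(n-1)$. With probability at least $1-\delta$, the following hold together. For every regular $(f,r)$, with $C_F$ as in Theorem \ref{thm:stab},
\[
\forall Q\in\mathcal B_r(P):\quad|\E_Q[\phi]-\hmu|\le\kappa+\Big(2+\frac{C_F}2\Big)\ell.
\]
For every $Q$ with $\chi^2(Q\|P)<\infty$,
\[
|\E_Q[\phi]-\hmu|\le\sqrt{\chi^2(Q\|P)+2\ell}+2\ell.
\]
\end{proposition}

For example, let $\chi^2(Q\|P)\le0.04$, $n=1000$ and $\delta=0.05$. The centered method has half-width $0.226$. By Theorem \ref{thm:lower}, independent samples cannot give $0.261$, and no method can give $0.209$.

\subsection{The Exact Mean Squared Error}

For $Q=P$ and squared error, the problem can be solved exactly for every $n$.

\begin{theorem}[Minimax mean squared error]\label{thm:mse}
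For every $n\ge1$,
\[
\sup_{d,\,P}\ \inf_{\hmu}\ \sup_{\phi}\ \E\big[(\hmu-\E_P[\phi])^2\big]=1-\sqrt{1-\frac1n},
\]
where $P$ is $1$-strongly log-concave on $\R^d$, $\hmu$ is an $n$-point method and $\phi$ is $1$-Lipschitz. For $n\ge2$, the value is attained by averaging $\phi$ over jointly Gaussian points $X_i\sim N(0,I_d)$ with
\[
\Cov(X_i,X_j)=-\Big(\sqrt{\frac n{n-1}}-1\Big)I_d\qquad(i\ne j).
\]
If the points must be independent draws from $P$, the value is $1/n$.
\end{theorem}

For $n=2$ the optimal correlation is $1-\sqrt2$, so the optimal pair lies strictly between an independent pair and an antithetic pair.

\subsection{Discussion}

The lower bounds extend to two other readings of \eqref{eq:OH}. A data-dependent interval of half-width at most $w$ lies within distance $w$ of its midpoint, so Theorem \ref{thm:lower} bounds its largest half-width. An interval that covers each fixed $Q\in\mathcal B_r(P)$ with probability $1-\delta$ covers all of them with probability $1-2\delta$, since covering two values means covering everything between them. For $\delta<1/2$, Theorem \ref{thm:lower} then applies with $2\delta$ in place of $\delta$.

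As in \cite{OH}, our guarantees are uniform in the dimension, and $Q$ enters only through its divergence from $P$. The lower bounds let $d$ grow with $n$ fixed, and they do not exclude better rates in a fixed dimension. They also do not cover methods that evaluate $\nabla\phi$ or the density of $Q$. We count only evaluations of $\phi$, and not the cost of the map $T$, which is affine when $P$ is Gaussian.

\appendix

\section{Detailed Proofs}\label{app:proofs}

We use three classical inequalities for $P=N(0,I_d)$; see \cite{BLM}. For Lipschitz $u$, the Poincar\'e and logarithmic Sobolev inequalities state that
\[
\Var_P[u]\le\E_P|\nabla u|^2,\qquad \E_P\big[u^2\log(u^2/\|u\|^2)\big]\le2\E_P|\nabla u|^2.
\]
The isoperimetric inequality states that the $t$-neighborhood of a set of measure at least $\Phi(x)$ has measure at least $\Phi(x+t)$. We also use Mehler's formula: if $X,Y\sim P$ are jointly Gaussian with $\Cov(X,Y)=\rho I_d$, then
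\begin{equation}\label{eq:mehler}
\E[\phi_j(X)\phi_k(Y)]=\rho^k\|\phi_k\|^2\,\mathbf 1\{j=k\}.
\end{equation}
We write $\bar\Phi=1-\Phi$, and $Z'$ for an independent copy of $Z$.

\subsection{Proof of Lemma \ref{lem:bias}}
\begin{proof}
Let $g(x)=\inf\{y:P(\phi\le y)\ge\Phi(x)\}$. Then $g$ is nondecreasing and $g(Z)$ has the law of $\phi$. By isoperimetry, $P(\phi\le g(x)+t)\ge\Phi(x+t)$ for $t\ge0$, so $g$ is $1$-Lipschitz. Consequently
\begin{equation}\label{eq:k}
k(x):=x-g(x)\ \text{ is nondecreasing and $1$-Lipschitz},\qquad \E[k(Z)]=0,\qquad |g(0)|=|k(0)|\le\E|Z|\le1.
\end{equation}
For a bounded nondecreasing $u$, Hoeffding's covariance identity gives
\begin{equation}\label{eq:cov}
\begin{split}
\E[u(Z)k(Z)]&=\iint\Phi(x\wedge y)\bar\Phi(x\vee y)\,du(x)\,dk(y)\ge\int\Phi\bar\Phi\,du\int\Phi\bar\Phi\,dk\\
&=\tfrac14\,\E|u(Z)-u(Z')|\;\E|k(Z)-k(Z')|\ge\tfrac14\,\E|u(Z)-u(Z')|\;\E|k(Z)|.
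\end{split}
\end{equation}
In particular, $\E(Z-y)_+-\E(g(Z)-y)_+\ge\E[\mathbf 1\{g(Z)\ge y\}k(Z)]\ge0$ for all $y$. Since the means agree, $Z$ dominates $\phi$ in the convex order. This is the first claim.

By the definition of $F$, we have $(\phi-\beta)\frac{dQ}{dP}\le F(\phi)+\eta f(\frac{dQ}{dP})$. The same holds for $-\phi$, so $\phi$ is $Q$-integrable. Integration gives $\E_Q[\phi]\le\beta+\eta r+\E_P[F(\phi)]$. For $\phi=x_1$ and $dQ/dP=q(x_1)$ this is an equality, which reads $\kappa=\beta+\eta r+\E[F(Z)]$. Subtracting the two relations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}
\begin{proof}
For $B>0$, let $F_B$ satisfy $F_B''=\min\{F'',B\}\mathbf 1_{[-B,B]}$. The function $F-F_B$ is convex, so $\Delta_{F_B}(\phi)\le\Delta_F(\phi)\le\Delta$ by Lemma \ref{lem:bias}. Also $\E[F_B''(Z)]\uparrow\kappa$ as $B\to\infty$. It is therefore enough to prove the theorem when $0\le F''\le B\mathbf 1_{[-B,B]}$. Then $F'$ is bounded. Below, $\Delta$ is small, and all constants depend only on $F$.

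Add a dummy coordinate if $d=1$, and rotate so that $a=(1-\epsilon)e_1$ with $\epsilon\in[0,1]$. Write $x=(x_1,x')$.

\emph{Step 1: $\epsilon=O(\Delta\sqrt{\log(1/\Delta)})$.}
Let $g$ and $k$ be as in \eqref{eq:k}, and put $m(t)=(t+g(t))/2$. By convexity,
\[
F(t)-F(g(t))\ge\tfrac12F'(m(t))k(t)+\tfrac12F'(g(t))k(t).
\]
Both $F'\circ m$ and $F'\circ g$ are bounded and nondecreasing. We have $m(t)\ge B$ for $t\ge2B+1$, and $m(t)\le-B$ for $t\le-2B-1$. Hence
\[
\E|F'(m(Z))-F'(m(Z'))|\ge\bar\Phi(2B+1)^2\,\big(F'(B)-F'(-B)\big)>0,
\]
and \eqref{eq:cov} yields $\E|k(Z)|\le C\Delta$. With $t_0=2\sqrt{\log(1/\Delta)}$, it follows from \eqref{eq:k} that
\[
\begin{split}
1-\Var_P[\phi]=\E[k(Z)(Z+g(Z))]&\le(2t_0+1)C\Delta+\E\big[(|Z|+1)(2|Z|+1)\mathbf 1\{|Z|>t_0\}\big]\\
&=O\big(\Delta\sqrt{\log(1/\Delta)}\big).
\end{split}
\]
By \eqref{eq:budget}, $\Var_P[\phi]\le(1+|a|^2)/2$. So $\epsilon\le1-|a|^2\le2(1-\Var_P[\phi])$, as required.

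\emph{Step 2: large values contribute $o(\Delta)$.}
Put $h=\phi-x_1$ and $N=-\partial_1h=1-\partial_1\phi$. The Lipschitz condition gives, almost everywhere,
\begin{equation}\label{eq:N}
|\nabla h|^2=|\nabla\phi|^2-2\partial_1\phi+1\le2N,\qquad\text{and}\qquad\E_P[N]=\epsilon.
\end{equation}
Let $\bar h(x')=\E[h(Z,x')]$ and $\tilde h=h-\bar h$. Let $u$ be any of the Lipschitz functions $\psi$, $\bar h$, $\tilde h$. Each is obtained by deleting terms from the expansion of $h$ in products of Hermite polynomials. Thus $\E_P[u]=0$ and
\[
\|u\|^2\le\E_P|\nabla u|^2\le\E_P|\nabla h|^2\le2\epsilon.
\]
For $u=\psi$, this proves the third assertion.

Let $u_+=(|u|-\Delta^{1/4}/2)_+$. By Chebyshev's inequality and Step 1, $P(u_+>0)\le8\epsilon\Delta^{-1/2}\le\Delta^{1/4}$. If $u_+\ne0$, Jensen's inequality and the logarithmic Sobolev inequality give
\[
\tfrac14\log(1/\Delta)\,\|u_+\|^2\le\E_P\big[u_+^2\log(u_+^2/\|u_+\|^2)\big]\le4\epsilon.
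\]
Therefore
\begin{equation}\label{eq:tail}
\E_P\big[u^2\mathbf 1\{|u|>\Delta^{1/4}\}\big]\le4\|u_+\|^2\le\frac{64\epsilon}{\log(1/\Delta)}=o(\Delta).
\end{equation}
For $u=\psi$, this proves the second assertion.

\emph{Step 3: $h$ is nearly independent of $x_1$.}
Let $\nu(t)$ be the Gaussian average of $N(t,x')$ over $x'$, so that $\int\nu p=\epsilon$. Since $h$ is nonincreasing in $x_1$ and $\Phi\bar\Phi\le Cp$,
\[
\E_P|\tilde h|\le\E|h(Z,x')-h(Z',x')|=2\int\Phi\bar\Phi\,\nu\le C\epsilon,
\]
where the middle expectation also averages over $x'$. Together with \eqref{eq:tail} and Step 1, this gives
\begin{equation}\label{eq:tilde}
\|\tilde h\|^2\le C\epsilon\Delta^{1/4}+o(\Delta)=o(\Delta).
\end{equation}

\emph{Step 4: expansion of the deficit.}
Let $R(t,y)=F(t+y)-F(t)-F'(t)y$. Then
\begin{equation}\label{eq:expand}
\Delta\ge\Delta_F(\phi)=-\E_P[F'(x_1)h]-\E_P[R(x_1,h)].
\end{equation}
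For the first term, put $M(t)=\int_t^\infty(F'-\E[F'(Z)])\,p$. Since $F'$ is bounded and nondecreasing, $0\le M\le C\min\{\Phi,\bar\Phi\}\le Cp$. Integration by parts, together with $\E_P[h]=0$, gives
\[
\int M=\E[ZF'(Z)]=\kappa,\qquad-\E_P[F'(x_1)h]=\int\nu M.
\]
Let $\Pi$ be the projection onto Hermite degrees at least two in $x'$. Our choice of coordinates ensures $\Pi\bar h=\bar h$. Take norms in the variable $x'$. By \eqref{eq:N}, for almost every $t$,
\[
\nu(t)\ge\tfrac12\big\|\,|\nabla_{x'}h(t,\cdot)|\,\big\|^2\ge\|\Pi h(t,\cdot)\|^2=\|\bar h+\Pi\tilde h(t,\cdot)\|^2\ge\|\bar h\|^2-2\|\bar h\|\,\|\tilde h(t,\cdot)\|.
\]
Integrating against $M\le Cp$, we get
\begin{equation}\label{eq:first}
-\E_P[F'(x_1)h]\ge\kappa\|\bar h\|^2-C\|\bar h\|\,\|\tilde h\|.
\end{equation}

For the second term, the bound $|\partial_yR|\le B|y|$ gives
\[
\E_P[R(x_1,h)]\le\E_P[R(x_1,\bar h)]+B\|\tilde h\|\big(\|\bar h\|+\|\tilde h\|\big).
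\]
The total variation distance between the laws of $Z+t$ and $Z$ is at most $\min\{|t|,1\}$. Hence
\[
\E[R(Z,y)]=\int_0^y(y-t)\,\E[F''(Z+t)]\,dt\le\frac{y^2}2\big(\kappa+B\min\{|y|,1\}\big).
\]
Since $\bar h$ is independent of $x_1$, this estimate and \eqref{eq:tail} imply
\[
\E_P[R(x_1,\bar h)]\le\tfrac12(\kappa+B\Delta^{1/4})\|\bar h\|^2+o(\Delta).
\]
Insert these bounds, \eqref{eq:tilde} and \eqref{eq:first} into \eqref{eq:expand}:
\[
\Delta\ge\Big(\frac\kappa2-o(1)\Big)\|\bar h\|^2-o(\sqrt\Delta)\,\|\bar h\|-o(\Delta).
\]
Thus $\|\bar h\|^2\le(2+o(1))\Delta/\kappa$. The first assertion follows, because $s^2\le\|h\|^2=\|\bar h\|^2+\|\tilde h\|^2$.

The bound $s^2\le C_F\Delta_F(\phi)$ follows from the first assertion when the deficit is small, and from $s^2\le1/2$ otherwise.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}
\begin{proof}
Fix $\sigma>0$. All limits are taken as $d\to\infty$. Let $c\sim N(0,\sigma^2)$, and let $\xi\in\R^d$ and $J\in\R^{d\times d}$ have standard normal entries, all independent of each other and of the seed. On the unit sphere, define
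\[
H(\theta)=c+\sqrt{1-2s^2}\,\langle\xi,\theta\rangle+s\langle J\theta,\theta\rangle.
\]
The field $H-c$ has covariance $K(\langle\theta,\theta'\rangle)$ and variance $1-s^2$. Its spherical gradient $\nabla_SH(\theta)$ is the projection of $\sqrt{1-2s^2}\,\xi+s(J+J^{\top})\theta$ onto $\theta^\perp$. For fixed $\theta$, this is a standard Gaussian vector in $\theta^\perp$. We also regard $H$ as a function on $\R^d$, through the direction $\theta$ of $x$.

\emph{Step 1: a Lipschitz modification.}
Put $\epsilon=d^{-1/8}$. Let $\tau$ be truncation to $[-1/\epsilon,1/\epsilon]$. Let $\omega$ equal $1$ on $(-\infty,\epsilon]$, equal $0$ on $[2\epsilon,\infty)$, and be linear in between. Define
\[
U(x)=\tau(H(\theta))\;\omega\Big(1-\frac{|x|}{\sqrt d}\Big),\qquad
W(x)=U(x)\;\omega\Big(\frac{|\nabla_SH(\theta)|}{\sqrt d}-1\Big).
\]
The event $\mathcal E=\{|\xi|\le2\sqrt d,\ \|J\|_{\mathrm{op}}\le3\sqrt d\}$ has probability tending to one. On $\mathcal E$, the map $\theta\mapsto\nabla_SH(\theta)/\sqrt d$ is Lipschitz with an absolute constant.

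The function $W$ is locally Lipschitz, and its gradient vanishes almost everywhere on $\{W=0\}$. Where $W\ne0$, we have $|x|>(1-2\epsilon)\sqrt d$ and $|\nabla_SH|<(1+2\epsilon)\sqrt d$. For large $d$, the product rule therefore gives, on $\mathcal E$,
\[
|\nabla W|\le\Lambda_d:=\frac{1+2\epsilon}{1-2\epsilon}+\frac C{\epsilon^2\sqrt d}\quad\text{almost everywhere},
\]
with $C$ absolute. Thus $\phi=W/\Lambda_d$ is $1$-Lipschitz on $\mathcal E$, and $\Lambda_d\to1$.

For an independent $X\sim P$, the variables $|X|-\sqrt d$ and $|\nabla_SH(X/|X|)|-\sqrt d$ are bounded in probability. The variable $H(X)$ has a fixed normal law. So $\Pr(W(X)\ne H(X))\to0$. Since $|W-H|\le|H|$, it follows that $\E\|\phi-H\|^2\to0$, where the norm is that of $L^2(P)$.

\emph{Step 2: two target distributions.}
For independent uniform directions $\theta,\theta'$, we have $K(\langle\theta,\theta'\rangle)\to0$ in probability. Let $u$ be continuous with at most quadratic growth. Computing the first two moments of $\E_P[u(H-c)]$ shows that it tends in probability to $\E[u(\sqrt{1-s^2}\,Z)]$. Hence the law of $H-c$ under $P$ tends to $N(0,1-s^2)$ in quadratic Wasserstein distance, in probability.

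Almost surely $H$ is a nonconstant polynomial on the sphere, so this law has no atoms. Let $Z_H$ be the nondecreasing function of $H$ that is standard normal under $P$. The monotone coupling is optimal on the line, so by Step 1,
\[
\big\|\phi-c-\sqrt{1-s^2}\,Z_H\big\|\to0\quad\text{in probability}.
\]
Define $dQ_\pm/dP=q(\pm Z_H)$. Both distributions belong to $\mathcal B_r(P)$. Since $\E[q(Z)^2]<\infty$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:targets}
\E_P[\phi]-c\to0,\qquad\E_{Q_\pm}[\phi]-c\to\pm\kappa\sqrt{1-s^2}\qquad\text{in probability}.
\end{equation}

\emph{Step 3: what the method learns.}
First run the method on $U/\Lambda_d$ in place of $\phi$, and reveal $H(\theta_i)$ at the $i$th query. This number determines the answer to the query. It is a linear functional of the standard Gaussian vector $\zeta=(c/\sigma,\xi,J)$, chosen as a function of the past.

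Let $\Pi_i$ be the orthogonal projection onto the span of the first $i$ functionals. By induction on $i$, the conditional law of $\zeta$, given the seed and the first $i$ revealed values, is $N(\Pi_i\zeta,I-\Pi_i)$. After $n$ queries, $c$ is therefore conditionally normal with variance
\[
\min_{b\in\R^n}\Big\{\sigma^2\Big(1-\sum_ib_i\Big)^2+\sum_{i,j}b_ib_jK(\langle\theta_i,\theta_j\rangle)\Big\}.
\]
Under \eqref{eq:gram}, this is at least $v_\sigma:=(v^{-1}+\sigma^{-2})^{-1}$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Thus
\begin{equation}\label{eq:anti}
\forall y\in\R:\quad\limsup_{d\to\infty}\Pr(|\hmu-c|\le y)\le\Pr(\sqrt{v_\sigma}\,|Z|\le y).
\end{equation}

We next transfer \eqref{eq:anti} to the run on $\phi$. Write $\nabla_SH(\theta)=A_\theta\zeta$. The matrix $A_\theta A_\theta^{\top}$ is the projection onto $\theta^\perp$, so $\|A_\theta\|_{\mathrm{op}}=1$. Before query $i$, we may represent $\zeta$ as $\Pi_{i-1}\zeta+(I-\Pi_{i-1})\zeta'$, where $\zeta'$ is standard Gaussian and independent of the past. Then
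\[
|\nabla_SH(\theta_i)|\le|A_{\theta_i}\zeta'|+|\Pi_{i-1}\zeta|+|\Pi_{i-1}\zeta'|.
\]
The square of the first term has the $\chi^2_{d-1}$ law. Comparing $\E|\zeta|^2$ with $\E|\zeta'|^2$ shows that $\E|\Pi_{i-1}\zeta|^2=\E|\Pi_{i-1}\zeta'|^2\le n$. Since $n$ is fixed and $\epsilon\sqrt d\to\infty$, with probability tending to one we have $|\nabla_SH(\theta_i)|\le(1+\epsilon)\sqrt d$ for all $i\le n$. On this event $U=W$ at every queried point, so the two runs coincide. Hence \eqref{eq:anti} holds for the run on $\phi$.

\emph{Step 4: conclusion.}
The worst-case mean squared error is at least
\[
\E\big[\mathbf 1_{\mathcal E}(\hmu-\E_P[\phi])^2\big]=\int_0^\infty2y\Pr\big(\mathcal E,\ |\hmu-\E_P[\phi]|>y\big)\,dy.
\]
By \eqref{eq:targets}, \eqref{eq:anti} and Fatou's lemma, its lower limit is at least $v_\sigma$.

Now suppose the methods have half-width $w$. With probability at least $(1-\delta)\Pr(\mathcal E)$, the estimate is within $w$ of both $\E_{Q_+}[\phi]$ and $\E_{Q_-}[\phi]$. By \eqref{eq:targets} and \eqref{eq:anti}, for every $t>0$,
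\[
1-\delta\le\Pr\big(\sqrt{v_\sigma}\,|Z|\le w-\kappa\sqrt{1-s^2}+t\big).
\]
Thus $w\ge\kappa\sqrt{1-s^2}+z\sqrt{v_\sigma}$. Letting $\sigma\to\infty$ proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For independent Gaussian points, the Gram matrix of the directions tends to $I_n$ in probability as $d\to\infty$. So the hypothesis of Lemma \ref{lem:hard} holds with $s=0$ and any $v<1/n$. This gives the bound on $w_n^{\iid}$.

For arbitrary points we use an inequality of Vyb\'iral \cite[Corollary 2]{Vyb}. If $M$ is an $n\times n$ real positive semidefinite matrix with unit diagonal, then
\begin{equation}\label{eq:vyb}
\forall b\in\R^n:\quad\sum_{i,j}b_ib_jM_{ij}^2\ge\frac1n\Big(\sum_ib_i\Big)^2.
\end{equation}
Take $M_{ij}=\langle\theta_i,\theta_j\rangle$. The linear part of $K$ contributes a nonnegative amount, so \eqref{eq:gram} always holds with $v=s^2/n$. By Lemma \ref{lem:hard},
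\[
w_n\ge\kappa\sqrt{1-s^2}+\frac{zs}{\sqrt n}\qquad\text{for all }s\in(0,1/\sqrt2].
\]
Choose $s^2=\min\{1/2,\ z^2/(z^2+n\kappa^2)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
The lower bounds are in Theorem \ref{thm:lower}. For the upper bounds, assume that $P=N(0,I_d)$ and $\E_P[\phi]=0$. The centered method then gives $n\hmu=\sum_i\psi(X_i)$. By \eqref{eq:mehler},
\begin{equation}\label{eq:var}
\E[\hmu^2]=\frac1n\sum_{k\ge2}\Big(1+(n-1)\Big(\frac{-1}{n-1}\Big)^k\Big)\|\phi_k\|^2\le\frac{s^2}{n-1}.
\end{equation}
The correlation of $X_i$ with $G_i$ is $\sqrt{1-1/n}$, and its correlation with $G_j$ is $-1/\sqrt{n(n-1)}$ for $j\ne i$. Using \eqref{eq:mehler} again,
\begin{equation}\label{eq:couple}
\begin{split}
\E\Big[\Big(n\hmu-\sum_i\psi(G_i)\Big)^2\Big]
&\le\sum_{k\ge2}\Big[2n\Big(1-\Big(1-\frac1n\Big)^{k/2}\Big)+\frac{n(n-1)}{(n-1)^k}+\frac{2n(n-1)}{(n(n-1))^{k/2}}\Big]\|\phi_k\|^2\\
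&\le\sum_{k\ge2}(k+4)\|\phi_k\|^2\le3\,\E_P|\nabla\psi|^2.
\end{split}
\end{equation}

\emph{The case $r>0$.}
Fix $A>z^2/(2\kappa)$. We show that, for half-width $\kappa+A/n$, the worst-case failure probability has upper limit at most $\Pr(|Z|>\sqrt{2\kappa A})$, which is less than $\delta$. Take an arbitrary sequence of dimensions and integrands, indexed by $n$. It suffices to show that every subsequence has a further subsequence along which this bound holds.

Let $\Delta_n=\min\{\Delta_F(\phi),\Delta_F(-\phi)\}$. By Lemma \ref{lem:bias}, $|\E_Q[\phi]|\le\kappa-\Delta_n$ on $\mathcal B_r(P)$. So the interval can fail only if
\begin{equation}\label{eq:fail}
|n\hmu|>n\Delta_n+A.
\end{equation}
The conclusions of Theorem \ref{thm:stab} are unchanged when $\phi$ is replaced by $-\phi$. They therefore hold for any positive $\Delta\ge\Delta_n$, and $s^2\le C_F\Delta_n$. Pass to a subsequence on which $n\Delta_n\to t\in[0,\infty]$.

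If $t=\infty$, then \eqref{eq:var} and Chebyshev's inequality bound the probability of \eqref{eq:fail} by $C_F/((n-1)\Delta_n)\to0$.

If $t<\infty$, apply Theorem \ref{thm:stab} with $\Delta=\Delta_n+n^{-2}$. By its first assertion, we may assume that $ns^2\to\sigma^2\le2t/\kappa$. Its second assertion gives the Lindeberg condition for $\sum_i\psi(G_i)$. Its third assertion shows that the right side of \eqref{eq:couple} tends to zero. Hence $n\hmu$ converges in law to $\sigma Z$. If $\sigma=0$, the probability of \eqref{eq:fail} tends to zero. Otherwise it tends to $\Pr(\sigma|Z|>t+A)$, and
\[
t+A\ge\frac{\kappa\sigma^2}2+A\ge\sigma\sqrt{2\kappa A}.
\]
This proves the bound. Since $A>z^2/(2\kappa)$ was arbitrary, the expansion follows.

\emph{The remaining cases.}
The functions $\phi$ and $\psi$ have mean zero and are $2$-Lipschitz, so their fourth moments are bounded by an absolute constant. Consider any sequence of integrands. By Lyapunov's theorem and \eqref{eq:couple}, every subsequential limit law of $\sqrt n\,\hmu$ is centered normal, with variance at most $1/2$ by \eqref{eq:budget}. This settles $r=0$. For the empirical mean of independent points, the same argument gives centered normal limits with variance at most $1$. Adding the bias bound $\kappa$ from Lemma \ref{lem:bias} gives the upper bound on $w_n^{\iid}$.
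\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}
\begin{proof}
Assume again that $P=N(0,I_d)$ and $\E_P[\phi]=0$. Let $m_k=\E_P|\psi|^k$, and recall that $\psi$ is $2$-Lipschitz. For $k\ge4$, apply the Poincar\'e inequality to $|\psi|^{k/2}$ and then the Cauchy--Schwarz inequality:
\[
m_k\le m_{k/2}^2+k^2m_{k-2}\le(s^2+k^2)m_{k-2}\le2k(k-1)m_{k-2}.
\]
We have $m_2=s^2$ and $m_3\le\sqrt{m_2m_4}\le5s^2$. By induction, $m_k\le\frac{k!}2\,2^{k-2}s^2$ for all $k\ge2$. Summing the exponential series gives
\[
\log\E_P[e^{y\psi}]\le\frac{s^2y^2}{2(1-2|y|)}\qquad\text{for }|y|<\tfrac12.
\]

We now use the Gaussian H\"older inequality of \cite[Theorem 1]{CDP}. If $X_1,\dots,X_n\sim N(0,I_d)$ are jointly Gaussian with joint covariance at most $\lambda I_{nd}$, then $\E[\prod_iu_i(X_i)]\le\prod_i\E_P[u_i^\lambda]^{1/\lambda}$ for nonnegative measurable $u_i$. For \eqref{eq:centered} we may take $\lambda=n/(n-1)$. Hence
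\[
\E[e^{y\hmu}]\le\big(\E_P[e^{y\psi/(n-1)}]\big)^{n-1}.
\]
So $\hmu$ is sub-gamma on both tails, with variance factor $s^2/(n-1)$ and scale $2/(n-1)$. By \cite[Section 2.4]{BLM}, with probability at least $1-\delta$,
\[
|\hmu|\le s\sqrt{2\ell}+2\ell.
\]

On $\mathcal B_r(P)$, Lemma \ref{lem:bias} and Theorem \ref{thm:stab} give $|\E_Q[\phi]|\le\kappa-s^2/C_F$. The first claim follows from $s\sqrt{2\ell}-s^2/C_F\le C_F\ell/2$. For the second, the Cauchy--Schwarz inequality and \eqref{eq:budget} give $|\E_Q[\phi]|\le\sqrt{\chi^2(Q\|P)(1-s^2)}$, and
\[
\sqrt{\chi^2(Q\|P)}\,\sqrt{1-s^2}+\sqrt{2\ell}\,s\le\sqrt{\chi^2(Q\|P)+2\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mse}}
\begin{proof}
For independent points, the empirical mean has mean squared error at most $1/n$ by \eqref{eq:budget}. Lemma \ref{lem:hard} with $s=0$ and $v\uparrow1/n$ gives the matching lower bound. For $n=1$, condition \eqref{eq:gram} holds with $s=0$ and $v=1$ for every method, which settles this case.

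Let $n\ge2$ and $\beta=1-\sqrt{1-1/n}$, so that $1/n=2\beta-\beta^2$. For the lower bound, take $s^2=(1-\beta)/2$. Then
\[
\big(\beta+(1-\beta)u\big)^2=\beta^2+2(1-\beta)K(u).
\]
The matrix $M_{ij}=\beta+(1-\beta)\langle\theta_i,\theta_j\rangle$ is positive semidefinite with unit diagonal. By \eqref{eq:vyb}, condition \eqref{eq:gram} always holds with
\[
v=\frac{1/n-\beta^2}{2(1-\beta)}=\beta.
\]
Lemma \ref{lem:hard} gives the lower bound $\beta$.

For the upper bound, let $\rho=\sqrt{n/(n-1)}-1\in(0,1)$. Direct computation gives
\[
1-(n-1)\rho=n\beta,\qquad1+(n-1)\rho^2=2n\beta.
\]
The points $X_i=\sqrt{1+\rho}\,(G_i-\bar G)+\sqrt{n\beta}\,\bar G$ have law $N(0,I_d)$ and cross-covariance $-\rho I_d$. The two identities show that $1+(n-1)(-\rho)^k\le kn\beta$ for every $k\ge1$. By \eqref{eq:mehler}, the average of $\phi$ over these points has mean squared error
\[
\frac1n\sum_{k\ge1}\big(1+(n-1)(-\rho)^k\big)\|\phi_k\|^2\le\beta\sum_{k\ge1}k\|\phi_k\|^2\le\beta.\qedhere
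\]
\end{proof}

\section{The KL, $\alpha$ and Pseudo $\alpha$-divergences Are Regular}\label{app:reg}
\begin{proof}
For the KL-divergence, $f(t)=t\log t-t+1$. Put $\lambda=\sqrt{2r}$, and take $\eta=1/\lambda$ and $\beta=\lambda/2$. Then $q(x)=e^{\lambda x-\lambda^2/2}$ satisfies Definition \ref{def:reg}, with $\kappa=\lambda$.

Let $\alpha>1$. The $\alpha$-divergence has $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$. The pseudo $\alpha$-divergence has $f(t)=|t-1|^\alpha$, and equals the $\chi^2$-divergence when $\alpha=2$. With $y=(x-\beta)/\eta$, the maximizers in Definition \ref{def:reg} are, respectively,
\[
q(x)=\big((\alpha-1)y_+\big)^{\frac1{\alpha-1}}\qquad\text{and}\qquad q(x)=\Big(1+\operatorname{sign}(y)\,|y/\alpha|^{\frac1{\alpha-1}}\Big)_+.
\]
Both are nondecreasing, locally absolutely continuous and of polynomial growth. The expectations $\E[q(Z)]$ and $\E[f(q(Z))]$ are continuous in $(\eta,\beta)$. For fixed $\eta$, the first decreases strictly from $\infty$ to $0$ as $\beta$ increases. So there is a unique $\beta(\eta)$ with $\E[q(Z)]=1$, and it is continuous in $\eta$. The resulting value $r(\eta)=\E[f(q(Z))]$ is continuous as well.

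Let $q_0\ge0$ be bounded, with $\E[q_0(Z)]=1$. The maximality of $q$ and H\"older's inequality give
\[
\E[Zq_0(Z)]-\eta\,\E[f(q_0(Z))]+\eta\,r(\eta)\le\E[Zq(Z)]\le C_\alpha\big(1+r(\eta)\big)^{1/\alpha}.
\]
The choice $q_0\equiv1$ shows that $r(\eta)\to0$ as $\eta\to\infty$. Choosing $q_0$ with $\E[Zq_0(Z)]$ arbitrarily large shows that $r(\eta)\to\infty$ as $\eta\to0$. By continuity, $r(\eta)$ takes every positive value.
\end{proof}

\end{document}
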